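# Age of Positioning with Unknown Motion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of Positioning (AoP) is the time-averaged squared error with which a server tracks a mobile agent through a queue. It has been computed for the random waypoint (RWP) model. This paper studies the best AoP that can be guaranteed when nothing is known about a planar motion except a speed limit $v$. Suppose that the queue is stationary and independent of the motion, that its age has a finite second moment, and that packets may carry a forecast computed from the agent's past path. We show that the minimax AoP lies between $0.91v^2/\kappa$ and $v^2/\kappa$, where $\kappa$ is the principal eigenvalue of a Sturm–Liouville problem weighted by the tail of the age. It equals $v^2/\kappa$ when the age is exponential or sufficiently close to exponential, although no motion on a line forces this value. Consequently, for an exponential server of rate $\mu$ that is independent of the motion, the infimum of the worst-case AoP over all causal polling rules, disciplines and trackers is $4v^2/(j_0^2\mu^2)$, where $j_0$ is the first zero of the Bessel function $J_0$. For the D/D/1 queue, we obtain the exact value with position-only packets and with motions that may synchronize with the polling.

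## I. Introduction

Age of Information measures how stale the data at a receiver is [2], and its distribution is known for many queues [3]. The cost of staleness in a positioning system also depends on how the agent moves. Hussain, Emenonye, Buehrer and Dhillon [1] introduced AoP to capture this cost, and computed it for an RWP agent and four first-come first-served (FCFS) queues. They use RWP as a model for agents whose mobility is unknown. This leaves open what accuracy can be guaranteed for such agents, and whether RWP is a demanding benchmark.

Optimal sampling over a queue has been studied for known sources, such as the Wiener process [4]. The worst-case analysis in [5] treats the largest instantaneous error over a link without delay. The closest work concerns games of aiming and evasion [6], [9]. Grenander [7], [8] reduced minimax prediction under a *mean-square* constraint to an eigenvalue problem whose least favourable process is a moving average. For a fixed unit lag and unit mean-square speed, the value is $4/\pi^2$. Our upper bound adapts his idea to a random lag.

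A *hard* speed limit is more difficult, because the extremal moving average must then have constant modulus. We are not aware of an earlier exact solution of the continuous-time mean-square game under such a limit. Volterra processes confined to a ball are constructed in [10], for kernels with a nonincreasing resolvent and noise that vanishes on the boundary. Neither property holds for the process needed here.

*Contributions:* For every stationary queue that is independent of the motion and has a square-integrable age, we determine the minimax AoP to within 9%. The upper bound comes from an explicit linear forecast carried in the packets, and the lower bound from an RWP model that sometimes reuses old headings. For exponential and nearly exponential ages, we close the gap by constructing a least favourable motion of constant speed. This gives the exact limit of an exponential server, even under event-triggered polling. We also show that the construction is impossible on a line, and we solve the D/D/1 case with position-only packets.

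## II. System Model and Preliminaries

### A. Mobility Model

A *motion* is a random trajectory $X(t)=\int_0^tV(s)\,ds$ in $\mathbb R^2$, with $V$ right-continuous and $|V|\le v$. Deterministic trajectories are included. Since AoP excludes the baseline localization error [1], we let the agent know its past trajectory exactly. Functions on $[0,\infty)$ are extended by zero to negative times, and $*$ denotes convolution.

### B. Queuing Model

Let $t-\Delta(t)$ be the generation time of the newest packet delivered by time $t$. Unless a theorem says otherwise, we assume the following.

- The polling and service processes are independent of the motion. This differs from [1], where polls occur at waypoints.
- The age $\Delta(t)$ has the same law for all $t$, with $0<\mathbb E[\Delta^2]<\infty$. We write $w(u)=\mathbb P(\Delta>u)$.
- A packet generated at time $s$ may carry any function of $V$ on $[0,s]$.

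A *tracker* specifies the packet contents and the server's estimate $\hat X(t)$. Define

$$
{\rm AoP}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|X(t)-\hat X(t)|^2dt,\qquad 
{\rm AoP}^*=\inf_{\rm trackers}\ \sup_{\rm motions}{\rm AoP}.
$$

A motion *forces* a value if its AoP is at least that value under every tracker, including trackers designed for its law.

## III. Minimax Age of Positioning

### A. An eigenvalue metric

For nonzero $\varphi\in L^2(0,\infty)$, write $\Phi(u)=\int_0^u\varphi$ and define

$$
R(\varphi)=\frac{\int_0^\infty w\,\Phi^2}{\int_0^\infty\varphi^2},\qquad \frac1\kappa=\sup_\varphi R(\varphi). \tag{1}
$$

Appendix-A shows that there is a unique maximizer $g$ with $g(0)=1$. Its integral $G$ is bounded and solves

$$
G''+\kappa wG=0,\qquad G(0)=0,\qquad G'(\infty)=0 .
$$

Moreover, $h=-g'=\kappa wG$ is a bounded probability density.

Our tracker works as follows. The agent filters its velocity through the renewal equation

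$$
M=V+h*M . \tag{2}
$$

Since $(g*M)'=M-h*M$, we have $X=g*M$. A packet generated at time $s$ carries the forecast obtained by freezing $M$ at $s$. The server thus displays

$$
\hat X(t)=\int_0^t g(t-r)\,M\big(\min\{r,\,t-\Delta(t)\}\big)\,dr . \tag{3}
$$

### B. Minimax AoP with queuing

**Theorem 1.** *Under the assumptions of Section II,*

$$
0.91\,\frac{v^2}{\kappa}\le{\rm AoP}^*\le\frac{v^2}{\kappa}.
$$

*For every trajectory and every $T$, the tracker (3) satisfies $\mathbb E\int_0^T|X-\hat X|^2\le\kappa^{-1}\int_0^T|V|^2$, where the expectation is over the queue. The lower bound is forced by a motion with straight hops at speed $v$ and Poisson waypoints.*

*Proof:* See Appendix-A.

The next theorem is the main result.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Under the assumptions of Section II, suppose that $\Delta$ has law ${\rm Exp}(\nu)*\zeta$, where $\zeta$ is a finite signed measure on $[0,\infty)$ and*

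$$
\int(\nu u+\nu^2u^2)\,|\zeta|(du)\le\varepsilon_0 . \tag{4}
$$

*Then a motion of constant speed $v$ forces $v^2/\kappa$, so that ${\rm AoP}^*=v^2/\kappa$. For $\Delta\sim{\rm Exp}(\nu)$, we have $\kappa=j_0^2\nu^2/4$. Condition (4) also holds for*

1. *the FCFS M/GI/1 queue at sufficiently light load, for any fixed service law with finite third moment;*
2. *the stable FCFS GI/M/1 queue at sufficiently heavy load, for any fixed interarrival law with finite fourth moment.*

*Proof:* See Appendix-B.

We now optimize the update system as well. Model an exponential server by a Poisson clock of rate $\mu$, independent of the motion. At each tick, the packet in service, if there is one, is delivered. A *scheme* consists of a tracker and rules for polling, ordering, discarding and preempting packets. These rules may depend causally on the trajectory and on the clock.

**Theorem 3.** *For this server,*

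$$
\inf_{\rm schemes}\ \sup_{\rm motions}{\rm AoP}=\frac{4v^2}{j_0^2\mu^2}\approx0.6917\,\frac{v^2}{\mu^2}.
$$

*A single motion forces this value for all schemes. Poisson polling at rate $\lambda$, with preemption and the tracker (3), exceeds it by at most $v^2(\lambda^{-1}\mu^{-1}+\lambda^{-2})$.*

*Proof:* See Appendix-C.

The least favourable motion needs both dimensions.

**Theorem 4.** *Under the assumptions of Section II, there is $\eta>0$, depending only on the law of $\Delta$, such that no motion confined to a fixed line forces more than $(1-\eta)v^2/\kappa$.*

*Proof:* See Appendix-D.

Finally, consider the D/D/1 queue with polls at the fixed times $nD_a$, $n\ge0$, and service time $0<D_s\le D_a$. A motion may now synchronize with the polls. As in [1], let each packet carry only the position $X(nD_a)$. Put $L=D_a+D_s$.

**Theorem 5.** *For this system, ${\rm AoP}^*=v^2\Gamma/D_a$, where*

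$$
\Gamma=\max\Big\{\int_0^L\Phi^2:\ \varphi=0\text{ outside }[0,L),\ \ \sum_{n\in\mathbb Z}\varphi(t+nD_a)^2\le1\text{ a.e.}\Big\}. \tag{5}
$$

*For a nonnegative maximizer, put $\alpha=\Phi(L)/\Phi(D_a)-1$. An optimal tracker displays*

$$
\hat X_n=X(nD_a)+\alpha\big(X(nD_a)-\hat X_{n-1}\big),\qquad \hat X_{-1}=0, \tag{6}
$$

*from the delivery of packet $n$ until the next delivery.*

*Proof:* See Appendix-E.

## IV. Numerical Results

The table compares three quantities for $v=1$, each evaluated from a closed form. Holding the last position has worst-case AoP $\mathbb E[\Delta^2]$. An RWP agent with independent uniform headings and Poisson waypoints of rate $r$ forces $R(e^{-r\,\cdot})$, by Appendix-A. The first row is the classical fixed-lag setting of [8], [9].

| Age law | Holding, worst case | Forced by RWP | Guaranteed by (3) |
|---|---|---|---|
| $\Delta=1$ | $1$ | $0.381$ at $r=2$ | $4/\pi^2\approx0.405$ |
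| ${\rm Exp}(1)$ | $2$ | $12-8\sqrt2\approx0.686$ at $r=1/\sqrt2$ | $4/j_0^2\approx0.692$ |

For an exponential age, a suitably tuned RWP agent is within 1% of the hardest possible motion. For every age law, Wirtinger's inequality gives $1/\kappa\le(4/\pi^2)\mathbb E[\Delta^2]$. The tracker (3) therefore reduces the worst-case AoP of holding by a factor of at least $\pi^2/4$.

## V. Conclusions

For stationary queues independent of the motion, and packets that carry forecasts, one eigenvalue of the age law determines the minimax AoP to within 9%. It is the exact value for nearly exponential ages, and it gives the limit of an exponential server under any causal design. We have not computed $\varepsilon_0$, and we do not know whether the upper bound is attained for FCFS M/M/1 at intermediate loads. Position-only packets and polling at waypoints remain open for random queues.

## Appendix-A

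We set $v=1$ in all proofs. Unmarked norms are $L^2$ norms.

**1) The eigenfunction.** The form $\int w\Phi^2$ belongs to the operator $(A\varphi)(u)=\int_u^\infty w\Phi$. This operator is positive semidefinite with trace $\int uw=\mathbb E[\Delta^2]/2$, so it is compact. Since $R(|\varphi|)\ge R(\varphi)$, it has a nonnegative top eigenfunction

$$
g(u)=\kappa\int_u^\infty wG .
$$

This function is nonincreasing, and it is finite at $0$ because $G(u)\le\|g\|\sqrt u$. Normalize $g(0)=1$. The eigenvalue is simple, since $G''=-\kappa wG$ and $G(0)=0$ determine $G$ up to a scalar.

Concavity gives $G(u)\le u$ and $\min(u,x)G(u)\le uG(x)$. Choose $K$ with $\kappa\int_K^\infty uw\le1/2$. Then

$$
G(x)=\kappa\int_0^\infty\min(u,x)\,w(u)G(u)\,du\le\frac{\kappa K^3}{3}+\frac{G(x)}2, \tag{7}
$$

so $G$ is bounded. Also, $\Phi(u)^2\le u\|\varphi\|^2$. Hence two age laws satisfy

$$
|1/\kappa_1-1/\kappa_2|\le\|A_1-A_2\|_{\rm op}\le\int u\,|w_1-w_2|\,du. \tag{8}
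$$

**2) The upper bound.** For locally square-integrable $N$, define

$$
e_u[N](t)=\int_0^ug(a)\big(N(t-a)-N(t-u)\big)\,da .
$$

The error of (3) is $e_{\Delta(t)}[M](t)$. For a fixed trajectory, the expected integrated squared error is therefore $\mathbb E\|e_\Delta[M]\|^2_{L^2[0,T]}$.

Let $N\in L^2(\mathbb R)$ and $G_u=G\mathbf 1_{[0,u)}$. Integration by parts shows that $e_u[N]$ and $N-h*N$ have Fourier transforms $i\omega\hat G_u\hat N$ and $i\omega\hat g\hat N$. For $\tau\ge0$,

$$
\mathbb E\int G_\Delta(a)G_\Delta(a+\tau)\,da=\frac1\kappa\int G(a)h(a+\tau)\,da=\frac1\kappa\int g(a)g(a+\tau)\,da .
$$

Thus $\mathbb E|\hat G_\Delta|^2=|\hat g|^2/\kappa$, and Plancherel's theorem gives

$$
\mathbb E\|e_\Delta[N]\|^2=\|N-h*N\|^2/\kappa . \tag{9}
$$

Let $V_T=V\mathbf 1_{[0,T]}$ and $N_r=\sum_{n\ge0}r^nh^{*n}*V_T$ for $0<r<1$. Since $|\hat h|\le1$, we have $r|1-\hat h|\le|1-r\hat h|$, and so $\|N_r-h*N_r\|\le\|V_T\|/r$.

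As $r\uparrow1$, $N_r\to M$ in $L^2[0,T]$, because $\int_0^Th^{*n}\le(T\|h\|_\infty)^n/n!$. The maps $e_u$ are causal and have norm at most $2G(\infty)$. Applying (9) to $N_r$ and letting $r\uparrow1$ proves the upper bound.

**3) A general lower bound.**

**Lemma 1.** *Let $\varphi\in L^2(0,\infty)$ be Lipschitz. Suppose that a motion has $|V|=1$ and $X=\varphi*M$, where $M$ is a square-integrable martingale in a filtration to which $V$ is adapted and which is independent of the queue. Then the motion forces $R(\varphi)$.*

*Proof:* Treat $M(0)$ as a jump at $0$, and define a measure by $m[0,t]=\mathbb E|M(t)|^2$. Then

$$
X(t)=\int_{[0,t]}\Phi(t-r)\,dM(r),\qquad V(t)=\int_{[0,t]}\varphi(t-r)\,dM(r).
$$

The second identity gives $T=\mathbb E\int_0^T|V|^2\le\|\varphi\|^2m[0,T]$.

Condition on the queue and on any randomization in the tracker. The estimate is then determined by the past up to time $(t-\Delta(t))^+$, to which later increments of $M$ are orthogonal. Averaging over the age gives

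$$
\mathbb E|X(t)-\hat X(t)|^2\ge\int_{(0,t]}w(t-r)\Phi(t-r)^2\,m(dr).
$$

For $K<T$, the integral of the right side over $[0,T]$ is at least $m(0,T-K]\int_0^Kw\Phi^2$. Divide by $T$, let $T\to\infty$, and then let $K\to\infty$. ∎

**4) Approximating $g$ by exponentials.** The function $h(u)/u=\kappa w(u)G(u)/u$ decreases to zero, so it equals $\sigma((u,\infty))$ for a positive measure $\sigma$. Integrating gives

$$
g(u)=\int p(u/x)\,\pi(dx),\qquad p(u)=(1-u^2)^+,\qquad \pi(dx)=\tfrac12x^2\sigma(dx).
$$

Here $\pi$ is a probability measure with mean $\frac32G(\infty)$. Put

$$
\tilde g(u)=\tfrac43\int e^{-2u/x}\pi(dx),\qquad d(u)=p(u)-\tfrac43e^{-2u}.
$$

For $0<t\le1$, let $D(t)=\int_0^\infty d(u)d(tu)\,du$ and $P(t)=\int_0^\infty p(u)p(tu)\,du=\frac23-\frac{2}{15}t^2$. We claim that $D\le0.087P$.

For $t\ge5/9$, Cauchy–Schwarz gives $D(t)\le\|d\|^2/\sqrt t$, with $\|d\|^2=\frac{14}{45}-2e^{-2}<0.0405$. The function $\sqrt tP(t)$ is increasing on $(0,1]$ and exceeds $0.466$ at $5/9$. This proves the claim on that range.

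For $t\le5/9$, use $e^{-x}\ge1-x+x^2/2-x^3/6$ and $p(tu)\ge1-t^2u^2$ in the two cross terms of $D$. This gives

$$
D(t)\le t\Big[\frac23-\frac{8}{9(1+t)}\Big]-\frac{7t^2}{45}+\frac{4t^3}{27}\le\frac{10}{189}.
$$

Since $P(t)>0.625$ on this range, the claim follows.

For $x\le y$, we have $\langle d(\cdot/x),d(\cdot/y)\rangle=xD(x/y)$, and similarly for $p$. Integrating the claim against $\pi\otimes\pi$ gives $\|g-\tilde g\|^2\le0.087\|g\|^2$. Because $A$ is positive semidefinite with eigenvector $g$,

$$
R(\tilde g)\ge\frac{\langle g,\tilde g\rangle^2}{\kappa\|g\|^2\|\tilde g\|^2}\ge\frac{0.913}{\kappa}.
$$

Approximate $\tilde g$ in $L^2$ by a finite mixture and normalize. We obtain $\varphi(u)=\sum_i\pi_ie^{-r_iu}$ with $\pi_i,r_i>0$, $\sum_i\pi_i=1$ and $R(\varphi)\ge0.91/\kappa$.

**5) The waypoint motion.** The Laplace transform $\varphi^*(s)=\sum_i\pi_i/(s+r_i)$ has one zero between each pair of consecutive poles, and its derivative there is negative. Partial fractions therefore give

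$$
1/\varphi^*(s)=s+r_0-k^*(s),
$$

where $k$ is a nonnegative combination of decaying exponentials. Setting $s=0$ shows that $\int k<r_0$.

Let waypoints occur at Poisson rate $r_0$. At a waypoint at time $t$, the agent adopts the heading it had at time $t-u$ with probability $k(u)\,du/r_0$, for $0<u\le t$. With the remaining probability it picks a fresh uniform heading. This is a continuous-time form of the copying mechanism of Jacobs and Lewis [11], and $k=0$ gives the ordinary RWP model.

The process $M=V+\int_0^\cdot(r_0V-k*V)$ is a square-integrable martingale, and Laplace transforms show that $X=\varphi*M$. Lemma 1 completes the proof. ∎

## Appendix-B

By Lemma 1, it suffices to construct a unit-speed motion for which the solution $M$ of (2) is a square-integrable martingale.

**1) A sufficient condition.** Suppose that $\Delta$ has a density $f$. Put $\psi=wG$ and, for $\gamma>0$,

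$$
\ell=g-\psi'-\gamma\psi=(1-w)g+(f-\gamma w)G .
$$

Let $a$ be the total variation of $\ell$ on $\mathbb R$, and let $b=\|\ell\|_1$. We show that the required motion exists if

$$
\gamma>\kappa b\quad\text{and}\quad a+\kappa bY+\kappa Y^2<1,\qquad\text{where } Y=\frac{1+a}{\gamma-\kappa b}. \tag{10}
$$

For any continuous $V$ with $|V|=1$, define $M$ by (2) and set $y=\psi'*M$. Then $y(0)=0$ and

$$
M=V+\kappa\int_0^\cdot y . \tag{11}
$$

The definition of $\ell$ gives $\ell*M=\int_0^\cdot V-y-\gamma\int_0^\cdot y$. Substituting (11) on the left and differentiating, we get

$$
y'=V-\gamma y-U,\qquad U=(d\ell)*V+\kappa\,\ell*y . \tag{12}
$$

If $Y_t=\max_{[0,t]}|y|$, then (12) implies $\gamma Y_t\le1+a+\kappa bY_t$. Hence, for every such input,

$$
|y|\le Y,\qquad |U|\le a+\kappa bY. \tag{13}
$$

Write $V=(\cos\theta,\sin\theta)$, $V^\perp=(-\sin\theta,\cos\theta)$ and $c=y\cdot V$. Let the heading solve

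$$
d\theta=-\kappa\,(y\cdot V^\perp)\,dt+\sqrt{2\kappa c^+}\,dB,\qquad\theta(0)=0, \tag{14}
$$

where $B$ is a Brownian motion. The coefficients are bounded, continuous, nonanticipating functionals of the path. Any such equation has a weak solution [12, Thm. IV.2.2], which we take independent of the queue. Itô's formula gives

$$
dV=-\kappa\big[(y\cdot V^\perp)V^\perp+c^+V\big]dt+\sqrt{2\kappa c^+}\,V^\perp dB. \tag{15}
$$

We claim that $c$ never becomes negative. On any interval where $c<0$, the martingale part of $c$ has constant quadratic variation and is therefore constant [13, Prop. IV.1.13]. On such an interval, (12), (13) and (15) give

$$
c'=1-\gamma c-V\cdot U-\kappa(y\cdot V^\perp)^2\ge1-a-\kappa bY-\kappa Y^2>0 .
$$

If $c(t)<0$, then $c$ would have increased since its last zero before $t$, which exists because $c(0)=0$. This contradiction proves the claim.

So $c^+=c$, and the bracket in (15) equals $y$. By (11), $dM=\sqrt{2\kappa c}\,V^\perp dB$. The integrand is bounded, so $M$ is a square-integrable martingale.

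**2) The exponential law.** Rescale time so that $\nu=1$. The function

$$
G(u)=CJ_0(j_0e^{-u/2}),\qquad C=\frac{2}{j_0J_1(j_0)}<1.61,
$$

solves the eigenvalue problem with $\kappa=j_0^2/4=1.4457\ldots$ and $G'(0)=1$. Its derivative is positive, so it is not orthogonal to the top eigenfunction of $A$. It is therefore that eigenfunction.

Put $z=e^{-u}$, $t_n=(-\kappa)^n/(n!)^2$ and $S_n=t_0+\dots+t_n$. Since $\sum_nt_n=J_0(j_0)=0$,

$$
G=C(1-z)\sum_{n\ge0}S_nz^n,\qquad g=-C\sum_{n\ge1}nt_nz^n .
$$

Take $\gamma=1+\kappa$. Then

$$
\ell=(1-z)g-\kappa zG=-C\sum_{n\ge1}q_nz^n(1-z),\qquad q_n=nt_n+\kappa S_{n-1}.
$$

Here $q_1=0$ and $0<q_2=\kappa-\kappa^2/2<0.401$. For $n\ge3$, the alternating series bound gives $S_{n-1}=-\vartheta_nt_n$ with $1-\kappa/16\le\vartheta_n\le1$. Hence $|q_n|\le(n-1)|t_n|$, and these bounds sum to less than $0.2$.

The function $z^n(1-z)$ has total variation $2n^n/(n+1)^{n+1}$ and integral $1/(n(n+1))$ with respect to $u$. Both decrease in $n$, so

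$$
a\le1.61\Big(0.401\cdot\frac8{27}+0.2\cdot\frac{27}{128}\Big)<0.26,\qquad 
b\le1.61\Big(\frac{0.401}6+\frac{0.2}{12}\Big)<0.14 .
$$

It follows that $Y<0.57$ and $a+\kappa bY+\kappa Y^2<0.85$. Thus (10) holds.

**3) Nearby laws.** Keep $\nu=1$ and $\gamma=1+j_0^2/4$. Consider any sequence of age laws for which the integrals $\delta_n$ in (4) tend to zero. The subscript $0$ refers to the exponential law. Let $Z_n(u)=\zeta_n((u,\infty))$. Then

$$
w_n(u)=\int\min(1,e^{x-u})\,\zeta_n(dx),\qquad f_n=w_n-Z_n .
$$

Since $\zeta_n$ has total mass one,

$$
\int(1+u)|w_n-w_0|\,du\le\int\big(2x+\tfrac12x^2\big)|\zeta_n|(dx)\le2\delta_n,\qquad\|f_n-f_0\|_1\le3\delta_n .
$$

So $w_n\to w_0$ uniformly, and $\kappa_n\to\kappa_0$ by (8). Gronwall's inequality, applied to $G_n(u)=u-\kappa_n\int_0^u(u-s)w_nG_n\,ds$, gives $G_n\to G_0$ locally uniformly. The $G_n$ are uniformly bounded by (7). Hence $\int(1+u)|h_n-h_0|\to0$. It follows that $g_n\to g_0$ uniformly and in $L^1$, and that $G_n\to G_0$ uniformly.

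The function

$$
\ell_n+Z_nG_n=(1-w_n)g_n+(1-\gamma)w_nG_n
$$

vanishes at $0$ and converges to $\ell_0$ in $L^1$. Its derivative $f_ng_n-(1-w_n)h_n+(1-\gamma)(w_ng_n-f_nG_n)$ converges to $\ell_0'$ in $L^1$. Because $G_n(u)\le u$ and $0\le g_n\le1$, the remaining term $Z_nG_n$ has total variation at most $2\delta_n$ and $L^1$ norm at most $\delta_n$.

Thus $a_n\to a_0$ and $b_n\to b_0$, and the strict inequalities (10) hold for large $n$. Since the sequence was arbitrary, $\varepsilon_0$ exists.

**4) The two queues.** Let $I$, $S$ and $D$ denote the interarrival, service and system times, and let $\lambda=1/\mathbb E[I]$ and $\rho=\lambda\mathbb E[S]$. A star denotes the Laplace transform of a law, and a tilde its stationary residual. Note that $\zeta^*(s)=(1+s/\nu)\Delta^*(s)$.

For M/GI/1, [3, Thm. 17] states that $\Delta^*(s)=\rho D^*(s)\tilde S^*(s)+D^*(s+\lambda)S^*(s)\frac{\lambda}{s+\lambda}$. Taking $\nu=\lambda$ gives

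$$
\zeta^*(s)=\rho D^*(s)\tilde S^*(s)+D^*(s)(1-S^*(s))+D^*(s+\lambda)S^*(s).
$$

If $\mathbb E[S^3]<\infty$, then $\mathbb E[\tilde S^2]$ is finite and $\mathbb E[D^2]$ stays bounded as $\lambda\to0$. The first two moments of $|\zeta|$ therefore stay bounded, and (4) holds for small $\lambda$.

For GI/M/1 with service rate $\mu$, the same theorem states that

$$
\Delta^*(s)=\Big[\frac{\rho\nu}{s+\nu}+\tilde I^*(s)-\tilde I^*(s+\nu)\Big]\frac{\mu}{s+\mu},
$$

where $\nu>0$ solves $\tilde I^*(\nu)=\rho$. Therefore

$$
\zeta=\rho\,{\rm Exp}(\mu)+\mu\chi-(\mu-\nu)\,\chi*{\rm Exp}(\mu),\qquad
\chi(dx)=\frac{1-e^{-\nu x}}{\nu}\,\mathbb P(\tilde I\in dx).
$$

We have $0\le\chi(dx)\le x\,\mathbb P(\tilde I\in dx)$. If $\mathbb E[I^4]<\infty$, the first two moments of $|\zeta|$ stay bounded as $\mu\downarrow\lambda$, while $\nu\to0$. Again (4) follows. ∎

## Appendix-C

Extend the clock to negative times, and let $E(t)\sim{\rm Exp}(\mu)$ be the time since its last tick. Under any scheme, everything the server has observed by time $t$, including the absence of packets, is determined by the clock, independent randomization, and the motion up to time $t-E(t)$.

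The proof of Lemma 1 thus applies with $E(t)$ as the age. The motion (14) for ${\rm Exp}(\mu)$ forces $4/(j_0^2\mu^2)$ under every scheme.

With Poisson polling and preemption, the server holds the last packet generated before the last tick. The age is then the sum of independent ${\rm Exp}(\mu)$ and ${\rm Exp}(\lambda)$ variables. By (8),

$$
\frac1\kappa-\frac{4}{j_0^2\mu^2}\le\frac{\mathbb E[\Delta^2]-2/\mu^2}{2}=\frac1{\lambda\mu}+\frac1{\lambda^2}.
$$

Apply Theorem 1 and let $\lambda\to\infty$. ∎

## Appendix-D

Let $V$ be scalar, and set it to zero outside $[0,T]$. For $\tau>0$, define

$$
Q(\varphi)=\int\varphi(u)\big[2\varphi(u+\tau)-\varphi(u+2\tau)\big]du .
$$

For $x,y,z\in[-1,1]$, we have $xy+yz-xz\le1$. Applying this to $V(t)$, $V(t+\tau)$, $V(t+2\tau)$ and integrating gives $Q(V)\le T+2\tau$.

On the other hand, with $d_\tau(u)=g(u)-g(u+\tau)$,

$$
Q(g)-\|g\|^2=\int_0^\infty d_\tau(u)d_\tau(u+\tau)\,du-\int_0^\tau g\,d_\tau=\tau^2\|h\|^2+o(\tau^2).
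$$

Here we used $d_\tau/\tau\to h$ in $L^2$ and $h(u)\le\kappa u$. Fix $\tau$ with $q=Q(g)/\|g\|^2>1$. The top eigenvalue of $A$ is simple and isolated, and $Q$ is bounded, so first-order perturbation gives

$$
\beta_\epsilon:=\sup_{\|\varphi\|=1}\big[\langle\varphi,A\varphi\rangle-\epsilon Q(\varphi)\big]=1/\kappa-\epsilon q+O(\epsilon^2).
$$

Fix $\epsilon>0$ with $\beta_\epsilon>0$ and $\beta_\epsilon+\epsilon<1/\kappa$.

Let $\mathcal F_t$ be the filtration of the motion, taken trivial for $t<0$. For $\delta>0$, use the tracker $\hat X(t)=\mathbb E[X(t)\mid\mathcal F_{n\delta}]$ with $n=\lfloor(t-\Delta(t))/\delta\rfloor$. Write $V$ as the finite sum of

$$
V_{-1}=\mathbb EV,\qquad V_i=\mathbb E[V\mid\mathcal F_{i\delta}]-\mathbb E[V\mid\mathcal F_{(i-1)\delta}]\quad(i\ge0).
$$

Each $V_i$ vanishes before time $(i-1)\delta$. Put $\varphi_i(u)=V_i(u+(i-1)\delta)$. Orthogonality of martingale increments gives

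$$
\sum_i\mathbb E\|\varphi_i\|^2\le T,\qquad\sum_i\mathbb E\,Q(\varphi_i)\le T+2\tau .
$$

The error at time $t\le T$ is the sum of $\int_0^tV_i$ over those $i\ge0$ with $i\delta>t-\Delta(t)$. Let $A_\delta$ be the operator for the age $\Delta+\delta$. By orthogonality and (8),

$$
\mathbb E\int_0^T|X-\hat X|^2\le\sum_i\mathbb E\langle\varphi_i,A_\delta\varphi_i\rangle\le\big(\beta_\epsilon+\delta\,\mathbb E[\Delta]+\tfrac12\delta^2\big)T+\epsilon(T+2\tau).
$$

For small $\delta$, this bounds the AoP by a constant below $1/\kappa$ that does not depend on the motion. ∎

## Appendix-E

The feasible set in (5) is convex and weakly compact, and the objective is weakly continuous. Hence there is a maximizer, which we may take nonnegative. Define

$$
P(t)=\mathbf 1_{[0,L)}(t)\int_t^L\Phi,\qquad\Lambda(t)=\Big(\sum_{n\in\mathbb Z}P(t+nD_a)^2\Big)^{1/2}.
$$

Then $P>0$ on $[0,L)$, and $\Lambda$ is periodic and bounded away from zero. By first-order optimality, $\varphi$ maximizes $\langle P,\cdot\rangle$ over the feasible set. The equality case of Cauchy–Schwarz gives

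$$
\Lambda\varphi=P,\qquad\Gamma=\int P\varphi=\int_0^{D_a}\Lambda . \tag{16}
$$

**1) Lower bound.** Let $\xi_n$ be independent fair signs, and let the unit vectors $u_n$ alternate between the two coordinate axes. Take

$$
V(t)=\sum_{n\ge0}\xi_n\varphi(t-nD_a)\,u_n .
$$

At most two consecutive terms are nonzero and they are orthogonal, so $|V|\le1$. The server's data is independent of $\xi_n$ until time $nD_a+L$. Each sign therefore contributes at least $\Gamma$ to the integrated squared error, and the motion forces $\Gamma/D_a$.

**2) Upper bound.** The tracker (6) is linear and acts on each coordinate separately. Let $e_x$ denote its error on a scalar trajectory $x$, and define

$$
\mathcal B(x,y)=\int_0^\infty(\Lambda x'y'-e_xe_y)\,dt .
$$

Put $\Phi_n=\Phi(\cdot-nD_a)$. By the choice of $\alpha$, $e_{\Phi_n}$ equals $\Phi_n$ before time $nD_a+L$ and vanishes afterwards.

Since $\Phi(D_a)>0$, a coordinate of any trajectory can be written on $[0,ND_a]$ as

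$$
x=r+\sum_{n=0}^{N-1}c_n\Phi_n,
$$

where $r$ is Lipschitz and vanishes at every poll. Extend $r$ by zero, and extend $x$ by this formula. Then $e_r=r$.

If $y(nD_a)=0$ and $e_y=y$ on $[nD_a,nD_a+L)$, then (16) and integration by parts give $\mathcal B(\Phi_n,y)=0$. This applies to $y=r$ and to $y=\Phi_m$ for $m\ge n$. Hence $\mathcal B(x,x)=\mathcal B(r,r)$. On each period, translated to $(0,D_a)$, Picone's identity reads

$$
\Lambda r'^2-r^2=\Lambda\big(r'-r\varphi/\Phi\big)^2+\big(r^2P/\Phi\big)' .
$$

The boundary terms vanish, because $r$ is Lipschitz, vanishes at both ends, and $\Phi(t)/t$ is bounded away from zero. So $\mathcal B(x,x)\ge0$.

The contribution to $\mathcal B(x,x)$ from times after $ND_a$ is $-c_{N-1}^2P(D_a)\Phi(D_a)\le0$. Removing it and summing over the two coordinates gives

$$
\int_0^{ND_a}|X-\hat X|^2\le\int_0^{ND_a}\Lambda|V|^2\le N\Gamma .
$$

Divide by $ND_a$ and let $N\to\infty$. ∎
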